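# A one-factorization proof of the Fundamental Polynomial theorem for Random Restart and Iterated Improvement, with a note on the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Consider iterated improvement with random restart (I2R2) on a finite set, with deterministic descent and at least one non-goal basin. For uniform restarting, Mendivil, Shonkwiler and Spruill proved that the non-zero eigenvalues of the goal deleted transition matrix $\hat P$ are the reciprocals of the roots of $f(x)=p_0x+\ldots+p_dx^{d+1}-1$. Here $p_j$ is the probability of restarting $j$ steps above a non-goal local minimizer.

We prove this, with multiplicities and for any fixed positive restart distribution, by writing $I-x\hat P$ as a product of two matrices whose determinants can be read off. The same product gives the leading eigenvectors. It also exhibits the acceleration $s$ as an average of powers of the positive root $\eta$ of $f$, so that $s>\eta>1$ whenever $d\ge1$.

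For the traveling salesman problem we add a short form of a known sorting argument, which shows that a $k$-change requires at most $k$ 2-changes.

**Keywords:**

iterated improvement, random restart, fundamental polynomial, traveling salesman problem.

## §1 Introduction

A simple way to minimize a function on a finite set is to descend from a random point to a local minimizer, and then to begin again. This search is a Markov chain. Its progress is governed by the matrix $\hat P$ of transitions among the states whose descent misses the goal. Shonkwiler and Van Vleck [1] summarize such a matrix by two numbers, the *retention* $\lambda$ and the *acceleration* $s$. The chance of still being outside the goal basin at time $t$ behaves like $\lambda^t/s$, and the expected hitting time is estimated by

$$E\approx\frac1s\,\frac1{1-\lambda}.$$

### I2R2

The central result of Mendivil, Shonkwiler and Spruill [2, Theorem 1] is that the whole non-zero spectrum of $\hat P$ is determined by a single *fundamental polynomial*, which records only the lengths of the descents. Their formulas for $\lambda$ and $s$, and their run time estimates, rest on this theorem. More general restarting methods are treated in [3].

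The proof in [2] merges states two at a time. A double expansion in minors compares the characteristic polynomials before and after a merger. The process ends at a companion matrix, whose characteristic polynomial is then quoted. We replace all of this by the identity

$$I-x\hat P=(I-xG)(I-w\mu),$$

where $G$ is strictly triangular, $\mu$ is the row of restart probabilities, and $w$ is an explicit column of powers of $x$. No induction, expansion in minors or matrix inversion is needed, and the companion matrix is a special case.

The ingredients have a history. Splitting off a factor of the form identity minus rank one is the usual proof of the matrix determinant lemma, for which see [4, §0.8]. Our division of $\hat P$ into descent and restart corresponds to the division of a population matrix into survival and fertility, and $f=0$ corresponds to the Euler–Lotka equation; see Li and Schneider [5]. The eigenvectors below have the regenerative form described by Glynn and Desai [6]. Those two papers are mainly concerned with the leading eigenvalue. The full spectrum could also be reached by the "rome" method of Block, Guckenheimer, Misiurewicz and Young [7], which first requires a general determinant theorem about paths in a graph. The simplification offered here is that for I2R2 both factors can be written down and checked directly, so none of these results is needed.

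In Section 2 we prove the theorem, and then obtain $\lambda$, $s$ and the speedup inequality [2, Theorem 2] from the same identity. In Section 3, which is independent, we treat the $k$-change theorem [2, Theorem 7]. The method there is due to Kececioglu and Sankoff [8], and we claim only a compact presentation of it.

## §2 Descent + Restart

Let $\Omega$ be a finite set. From a point $y$ that is not a local minimizer, the search moves to a prescribed point $g(y)$ with a smaller objective value. From a local minimizer it restarts according to a fixed distribution, which gives every point positive probability. In [2] this distribution is uniform.

The points that descend to a given local minimizer form its *basin*. Let $V$ be the union of the non-goal basins, and assume $n=|V|\ge1$. Write $\mu$ for the row vector of restart probabilities of the points of $V$, and $\mathbf 1$ for the column of ones. Then $\theta=1-\mu\mathbf 1>0$ is the probability of restarting in a goal basin.

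**Definition 1.** The *height* $h(y)$ of $y\in V$ is the number of descent steps from $y$ to its local minimizer. Let $d$ be the greatest height, and put $p_j=\sum_{h(y)=j}\mu(y)$. The *fundamental polynomial* is

$$f(x)=p_0x+p_1x^2+\ldots+p_dx^{d+1}-1. \tag{1}$$

A descent from height $d$ passes through every smaller height, so $p_0,\ldots,p_d$ are all positive.

**Definition 2.** The *goal deleted matrix* $\hat P$ is the transition matrix restricted to $V\times V$. The *merged matrix*, which has one state for each height, is

$$P'=\begin{bmatrix}p_0&p_1&\dots&p_{d-1}&p_d\\ 1&0&\dots&0&0\\ 0&1&\dots&0&0\\ \vdots&\vdots&\ddots&\vdots&\vdots\\ 0&0&\dots&1&0\end{bmatrix}.$$

### Factoring out the descent

Let $G$ be the matrix of descent steps on $V$. Its row $y$ has a single 1, in column $g(y)$, when $h(y)>0$, and is zero when $h(y)=0$. Let $u$ be the column with entry 1 at the local minimizers and 0 elsewhere. Every transition is a descent step or a restart, so

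$$\hat P=G+u\mu. \tag{2}$$

**Theorem 1.** *For every complex $x$,*

$$\det(I-x\hat P)=\det(I-xP')=-f(x). \tag{3}$$

*Consequently*

$$\det(zI-\hat P)=z^{k}\det(zI-P'), \tag{4}$$

*where $k=n-d-1$ is the number of states lost in merging. Counted with multiplicity, the non-zero eigenvalues of $\hat P$, the eigenvalues of $P'$, and the reciprocals of the roots of $f$ are the same.*

*Proof.* Let $w$ be the column with entries $w(y)=x^{h(y)+1}$, so that $\mu w=f(x)+1$. At a local minimizer $w(y)=x$, and at any other point $w(y)=x\,w(g(y))$. In other words, $(I-xG)w=xu$. By (2),

$$(I-xG)(I-w\mu)=I-xG-xu\mu=I-x\hat P. \tag{5}$$

When $V$ is listed by increasing height, $I-xG$ is triangular with 1's on the diagonal, so its determinant is 1. The matrix $w\mu$ has rank at most one, so its eigenvalues are $n-1$ zeros and its trace $\mu w$. Hence

$$\det(I-x\hat P)=1-\mu w=-f(x).$$

This also applies to $P'$, which is the matrix (2) for the single basin $d\to d-1\to\cdots\to0$ with restart probabilities $p_0,\ldots,p_d$. Thus (3) holds.

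Putting $x=1/z$ shows that the two characteristic polynomials are $-z^nf(1/z)$ and $-z^{d+1}f(1/z)$. The second has constant term $-p_d\ne0$, and the remaining assertions follow. ∎

**Remark 1.** In [2], relation (4) is printed as $\det P'=\lambda^k\det\hat P$. The proof there shows that characteristic polynomials are meant, and their degrees force the power to stand on the side shown in (4).

### Retention and acceleration

On $[0,\infty)$ the polynomial $f$ has positive derivative and is unbounded, and $f(1)=-\theta$. So it has exactly one positive root $\eta$, which is simple and greater than 1. If $z$ is any root with $|z|\le\eta$, then

$$1=\sum_jp_j\operatorname{Re}z^{j+1}\le\sum_jp_j\eta^{j+1}=1.$$

Equality in the term $j=0$ forces $z=\eta$. By Theorem 1, the retention $\lambda=1/\eta$ is therefore a simple eigenvalue of $\hat P$, and all other eigenvalues are smaller in modulus.

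**Definition 3.** Let $\omega$ and $\chi$ be the left and right eigenvectors of $\hat P$ for $\lambda$, scaled so that $\omega\mathbf 1=1$ and $\omega\chi=1$. The *acceleration* is $s=1/(\mu\chi)$.

The next proof constructs positive eigenvectors, so this scaling is possible.

**Theorem 2.** *The acceleration is*

$$s=\sum_{y\in V}\omega(y)\,\eta^{h(y)+1}=\frac{\eta(\eta-1)f'(\eta)}{\theta}. \tag{6}$$

*If $d\ge1$, then $1<\eta<s<\eta^{d+1}$. If $d=0$, then $s=\eta>1$.*

*Proof.* Take $x=\eta$ in (5), so that $\mu w=1$, and put

$$\nu=\mu(I-\eta G)^{-1}=\mu(I+\eta G+\ldots+\eta^dG^d).$$

Both $(I-w\mu)w$ and $\mu(I-w\mu)$ vanish. By (5), the positive vectors $w$ and $\nu$ are therefore right and left eigenvectors for $\lambda$. Hence $\omega=\nu/(\nu\mathbf 1)$, $\chi=w/(\omega w)$, and $s=\omega w$.

This is the first equality in (6). It expresses $s$ as an average of $\eta,\eta^2,\ldots,\eta^{d+1}$ with positive weights, which gives both the inequalities and the case $d=0$.

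For the second equality, sum along the descent from each point:

$$\nu w=\sum_jp_j\sum_{i=0}^j\eta^i\eta^{j-i+1}=\eta f'(\eta),\qquad 
\nu\mathbf 1=\sum_jp_j\frac{\eta^{j+1}-1}{\eta-1}=\frac{\theta}{\eta-1}.$$

The quotient of these two numbers is $s$. ∎

**Remark 2.** The value (6) depends only on $f$, so $\hat P$ and $P'$ give the same acceleration. The strict inequality $s>\eta$ of [2, Theorem 2] does require $d\ge1$. The case $d=0$, where every non-goal point is a local minimizer, is set aside in [2, §3].

**Remark 3.** Since $\lambda$ is simple and dominant, $\lambda^{-t}\hat P^t\to\chi\omega$. Thus the probability that the start and the next $t$ states all lie in $V$ is $\mu\hat P^t\mathbf 1\sim\lambda^t/s$, as stated in the Introduction.

## §3 k-change for the TSP

A *tour* is an undirected Hamiltonian cycle in the complete graph on at least three cities. A *$k$-change* replaces $k$ links of a tour by $k$ others so as to form a new tour. It need not shorten the tour.

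A 2-change reverses a path, so converting one tour into another by 2-changes is a problem of sorting by reversals. We follow the greedy scheme of Kececioglu and Sankoff [8]: make a correct link while keeping some segment reversed, or else make two correct links at once. A signed version appears in Knuth's exercises on gene flipping [9, §5.1.4].

Fix a target tour $t_*$ and a direction on it. Deleting $k\ge1$ of its links leaves directed *segments*, which we number $1,\ldots,k$ in order along $t_*$, with indices taken mod $k$. A segment may be a single city.

**Definition 4.** An *arrangement* is a cyclic list of the $k$ segments, each with a sign. It describes the tour that traverses them in the listed order, forwards for $+$ and backwards for $-$. It is *mixed* if both signs occur. A *flip* reverses a run of consecutive entries and changes their signs.

Every tour containing the segments is described by an arrangement; a single city may be given either sign. A flip either performs a 2-change or leaves the tour unchanged. When $k\ge2$ and $+i$ is followed by $+(i+1)$, we may *fuse* these entries into one positive segment without changing the tour.

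**Theorem 3.** *Two tours that differ by a $k$-change are connected by a sequence of at most $k$ 2-changes.*

*Proof.* Take one tour as $t_*$ and delete the $k$ links missing from the other. We show by induction that the tour of any arrangement of $k$ segments is within $k$ 2-changes of $t_*$, and within $k-1$ if the arrangement is mixed.

For $k\le2$, an unmixed arrangement already describes $t_*$, and a mixed one does so after one flip. Let $k\ge3$. Flipping one entry turns an unmixed arrangement into a mixed one, so it suffices to treat the mixed case.

Going around the indices mod $k$, we find a positive $i$ with $i+1$ negative, and a negative $j$ with $j+1$ positive. In particular $i\ne j$. Read the cyclic list starting from $+i$, and again starting from $-j$, and mark the runs

$$+i,\ \underline{\ldots,\ -(i+1)},\ \ldots\qquad\text{and}\qquad \underline{-j,\ \ldots},\ +(j+1),\ \ldots$$

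Flipping the first run produces $+i,+(i+1)$. Flipping the second produces $+j,+(j+1)$.

Suppose one of these flips leaves a negative entry. Perform it and fuse the new pair. The result is a mixed arrangement of $k-1$ segments, so $k-2$ further 2-changes suffice.

Otherwise each flip makes all signs positive. Then each run consists of exactly the negative entries, so the two flips are the same. Perform this flip and fuse both pairs. Now $k-2$ segments remain, and again $k-2$ further 2-changes suffice. ∎

## References

[1] Shonkwiler, R. and Van Vleck, E., *Parallel Speed-up of Monte Carlo Methods for Global Optimization*, J. of Complexity, Vol. 10, pp. 64–95, 1994.

[2] Mendivil, F., Shonkwiler, R. and Spruill, M. C., *An analysis of Random Restart and Iterated Improvement for Global Optimization with an application to the Traveling Salesman Problem*, J. Optim. Theory Appl., Vol. 124, 2005.

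[3] Mendivil, F., Shonkwiler, R. and Spruill, M. C., *Restarting Search Algorithms with Applications to Simulated Annealing*, Advances in Applied Probability, Vol. 33, pp. 242–259, 2001.

[4] Horn, R. A. and Johnson, C. R., *Matrix Analysis*, 2nd edition, Cambridge University Press, 2013.

[5] Li, C.-K. and Schneider, H., *Applications of Perron-Frobenius Theory to Population Dynamics*, J. Math. Biol., Vol. 44, pp. 450–462, 2002; arXiv:math/0109008.

[6] Glynn, P. W. and Desai, P. Y., *A Probabilistic Proof of the Perron-Frobenius Theorem*, arXiv:1808.04964, 2018.

[7] Block, L., Guckenheimer, J., Misiurewicz, M. and Young, L.-S., *Periodic points and topological entropy of one dimensional maps*, in Global Theory of Dynamical Systems, Lecture Notes in Math., Vol. 819, pp. 18–34, Springer, 1980.

[8] Kececioglu, J. and Sankoff, D., *Exact and approximation algorithms for sorting by reversals, with application to genome rearrangement*, Algorithmica, Vol. 13, pp. 180–210, 1995.

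[9] Knuth, D. E., *The Art of Computer Programming, Vol. 3: Sorting and Searching*, 2nd edition, Addison-Wesley, 1998.
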